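# Lipschitz stability of optimal transport maps and quasiconformality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monge embedding represents a probability measure by the optimal transport map that reaches it from a fixed reference density. In general this embedding is only Hölder continuous for the $2$-Wasserstein distance. We determine the measures at which it is Lipschitz, when the reference is uniform on a convex set without vertices in dimension $d\ge2$. They are exactly those whose transport map is quasiconformal, meaning that the Hessian of the Brenier potential has bounded condition number. The eigenvalues themselves may vanish or blow up.

## 1. Introduction

Linearized optimal transport [24] turns each measure of a data set into a vector of a Hilbert space, where distances, means and clusters are cheap to compute. Mérigot, Delalande and Chazal [19] proved that this operation distorts the Wasserstein distance at most in a Hölder way, and observed that it is not Lipschitz. In their experiments, however, the two distances are often comparable. We ask which measures have all their distances to other measures preserved up to a constant factor.

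### 1.1. The Monge embedding and its Lipschitz constants

Let $d\ge2$, let $X\subset\mathbb R^d$ be bounded, open and convex, and let $\rho$ be the uniform probability measure on $X$. For $\mu\in\mathcal P_2(\mathbb R^d)$, Brenier's theorem [3] provides a unique gradient of a convex function, $T_\mu=\nabla\phi_\mu$, pushing $\rho$ to $\mu$. The *Monge embedding* is the map $\mu\mapsto T_\mu\in L^2(\rho)$. It always satisfies
$$W_2(\mu,\nu)\le W_{2,\rho}(\mu,\nu):=\|T_\mu-T_\nu\|_{L^2(\rho)}.$$

**Definition 1.1** (Lipschitz constants at a measure). With $\nu$ ranging over $\mathcal P_2(\mathbb R^d)\setminus\{\mu\}$, set
$$\operatorname{Lip}(\mu)=\sup_{\nu}\frac{W_{2,\rho}(\mu,\nu)}{W_2(\mu,\nu)},\qquad \operatorname{lip}(\mu)=\limsup_{W_2(\mu,\nu)\to0}\frac{W_{2,\rho}(\mu,\nu)}{W_2(\mu,\nu)}.$$

**Definition 1.2** (Quasiconformal Monge maps). For $K\ge1$, the map $T_\mu$ is *$K$-quasiconformal* if $T_\mu\in W^{1,1}_{\rm loc}(X)$ and
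$$\lambda_{\max}(D^2\phi_\mu)\le K\,\lambda_{\min}(D^2\phi_\mu)\quad\text{a.e. in }X.$$

Constant maps are allowed. The other ones are quasiconformal homeomorphisms in the usual sense [13].

### 1.2. Contributions

A *vertex* of $X$ is a boundary point whose closed tangent cone contains no line. A set with $C^1$ boundary has no vertex.

**Theorem** (Theorems 3.1 and 4.1, Proposition 2.1). *Assume that $X$ has no vertex. For $\mu\in\mathcal P_2(\mathbb R^d)$, the following are equivalent:*

1. $\operatorname{lip}(\mu)<\infty$;
2. $\operatorname{Lip}(\mu)<\infty$;
3. *$T_\mu$ is $K$-quasiconformal for some $K$.*

*For the smallest such $K$,*
$$\frac{K+1}{2\sqrt K}\le\operatorname{lip}(\mu)\le\operatorname{Lip}(\mu)\le C(X,K).$$

The closest earlier result is due to Manole, Balakrishnan, Niles-Weed and Wasserman [18, Theorem 6]; see also [1, Corollary 1]. It gives $\operatorname{Lip}(\mu)\le\sqrt{\beta/\alpha}$ when $\alpha I\le D^2\phi_\mu\le\beta I$. That hypothesis compares eigenvalues at different points. Ours compares them only at the same point, and it cannot be weakened. We know of no earlier necessary condition for Lipschitz stability at a general measure.

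**Remark 1.1** (Sets with vertices). The implication from 1 to 3 holds for every $X$. The implication from 3 to 2 holds for every $X$ if $T_\mu$ is also quasisymmetric up to the boundary. This is automatic when there is no vertex, and also on a cube when $K<3+2\sqrt2$. We do not settle the remaining cases.

**Remark 1.2** (Where the difficulty lies). To first order, the duality argument of [18] compares the two distances in $L^2$ with the weight $1/\lambda_{\max}(D^2\phi_\mu)$. For a quasiconformal map this weight need not even be integrable. We remove it using the Sobolev exponent $2d/(d-2)$ and the integrability exponent $d$ of the Hessian. These are exactly critical, since $\frac{d-2}{2d}+\frac1d=\frac12$, and Gehring's lemma provides the missing margin.

### 1.3. Related work on stability and on monotone maps

For targets in a fixed compact set, the exponent $2/15$ of [19] was raised to $1/6$ by Delalande and Mérigot [8]. The sharp exponent for $W_2$ is $1/3$ [20, 16]. Ambrosio's argument, reported by Gigli [10], gives the exponent $1/2$ when $T_\mu$ is Lipschitz. Lipschitz estimates for maps between nondegenerate Hölder densities appear in [5]. The Brenier potentials, unlike their gradients, are Lipschitz stable at every measure [20, 16].

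Quasiconformal gradients of convex functions were studied by Kovalev and Maldonado [14], and Kovalev [13] proved the interior version of Proposition 2.1. The linearized equation of Section 4 goes back to Loeper [17], and we use it in the divergence form found in [5]. Lemma 4.4 is a localized Bochner–Reilly formula, of the kind Letrouit and Manole [16] use for potentials. The idea of linearizing optimal transport only above a minimal scale is borrowed from large-scale regularity theory [11].

## 2. Quasiconformal Monge maps

### 2.1. Notations

Balls are relative to $X$: for $x\in X$ and $s>0$, $B(x,s)=\{y\in X:|y-x|<s\}$. The ball $tB$ has the same centre as $B$ and $t$ times its radius. By convexity, $|tB|\ge t^d|B|$ for $t\le1$. Balls are convex sets of uniformly bounded eccentricity, so the Poincaré and Sobolev inequalities hold on them with uniform constants.

We write $f_B$ for the mean of $f$ on $B$, and
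$$\|f\|_{p,B}=\Big(\frac1{|B|}\int_B|f|^p\Big)^{1/p},\qquad M_pf(x)=\sup_{B\ni x}\|f\|_{p,B}.$$
The operator $M_p$ is bounded on $L^q$ for $q>p$. An extra index $m$ means that averages are taken for a doubling measure $m$. An unadorned $\|\cdot\|$ is an $L^2$ norm.

We abbreviate $T=T_\mu$, $\phi=\phi_\mu$ and $H=D^2\phi$. Where $\phi$ is not differentiable, $Tx$ denotes any subgradient. For $B=B(x,s)$ we set
$$R(B)=R(x,s)=\operatorname{diam}T(B).$$

### 2.2. Elementary properties

Let $\Lambda=(K+1)/(2\sqrt K)$. By Kantorovich's inequality and its equality case, a positive semidefinite matrix $H$ satisfies $\lambda_{\max}\le K\lambda_{\min}$ if and only if
$$|H\omega|\le\Lambda\langle H\omega,\omega\rangle\quad\text{for all unit vectors }\omega. \tag{1}$$
These matrices form a closed convex cone. Mollifying and integrating along segments, we see that a $K$-quasiconformal $T$ satisfies
$$|Tx-Tz|\,|x-z|\le\Lambda\langle Tx-Tz,x-z\rangle. \tag{2}$$
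This holds first at points of differentiability of $\phi$, and then for all subgradients by taking limits and convex hulls.

We call $T$ *$L$-quasisymmetric* if
$$R(x,4|x-z|)\le L\,|Tx-Tz|\quad\text{for all }x\ne z\text{ in }X. \tag{3}$$
With $e_z(y)=(y-z)/|y-z|$, define
$$\vartheta(X)=\sup_{z\in\overline X}\ \inf_{y_1,y_2\in X\setminus\{z\}}\tfrac12|e_z(y_1)+e_z(y_2)|.$$
This number is $0$ if $X$ has no vertex, and $1/\sqrt2$ for a cube. The next statement is proved in the appendix.

**Proposition 2.1.** *If $T$ is $K$-quasiconformal and $\Lambda\vartheta(X)<1$, then $T$ is $L$-quasisymmetric with $L=L(X,K)$.*

**Lemma 2.2.** *Assume (2) and (3), and let $c_0=1/(2\Lambda L)$. Then*
$$R(x,2s)\le L\,R(x,s)\quad\text{for all }s>0, \tag{4}$$
$$\sum_{j\ge0}R(x,2^{-j}s)\le L^2\Lambda\,R(x,s)\quad\text{for }s<2\operatorname{diam}X, \tag{5}$$
$$\phi(x)-\phi(z)-\langle Tz,x-z\rangle\ge c_0|x-z|\,|Tx-Tz|. \tag{6}$$

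*Proof.* Inequality (4) is trivial if $B(x,s)=X$. Otherwise apply (3) to a point $z$ with $|z-x|=s/2$.

For (5), take $z\in X$ with $|z-x|=s/4$, and let $z_j=x+2^{-j}(z-x)$. Using (3) twice and then (2),
$$R(x,2^{-j}s)\le L|Tz_j-Tx|\le L^2|Tz_j-Tz_{j+1}|\le L^2\Lambda\langle Tz_j-Tz_{j+1},e_x(z)\rangle.$$
The sum over $j$ telescopes.

For (6), let $y=(x+z)/2$. The left side is at least $\frac12\langle Ty-Tz,x-z\rangle$, hence at least $|x-z||Ty-Tz|/(2\Lambda)$. Finally $|Tx-Tz|\le L|Ty-Tz|$ by (3). ∎

## 3. Lipschitz-continuity implies quasiconformality

In this section $X$ is any bounded open convex set.

**Theorem 3.1** (Necessary condition). *If $\operatorname{lip}(\mu)\le\Lambda=(K+1)/(2\sqrt K)$, then $T_\mu$ is $K$-quasiconformal.*

We test the hypothesis on two families of perturbations of $\mu$.

**Lemma 3.2.** *Under this hypothesis, $T\in W^{1,2}_{\rm loc}(X)$.*

*Proof.* Let $w$ be a smooth divergence-free field with compact support in $X$, and let $\Phi_\varepsilon$ be its flow. Since $\phi$ is convex and Lipschitz near the support of $w$, the chain rule applied to its mollifications gives $D^2(\phi\circ\Phi_\varepsilon)\ge-C\varepsilon I$. Hence $\phi_\varepsilon=\phi\circ\Phi_\varepsilon+C\varepsilon|x|^2/2$ is convex, and
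$$\nabla\phi_\varepsilon=T\circ\Phi_\varepsilon+O(\varepsilon)\quad\text{in }L^\infty(X).$$

The map $T\circ\Phi_\varepsilon$ pushes $\rho$ to $\mu$. So $\nabla\phi_\varepsilon$ is the Monge map of a measure at distance $O(\varepsilon)$ from $\mu$, and the hypothesis gives $\|T\circ\Phi_\varepsilon-T\|=O(\varepsilon)$.

As $d\ge2$, we can choose $w$ equal to any constant vector on a given ball compactly contained in $X$. The difference quotients of $T$ are therefore bounded in $L^2_{\rm loc}$. ∎

**Lemma 3.3.** *Under the same hypothesis, let $f\in C_c^\infty(\mathbb R^d)$ and $v=\nabla f\circ T$. Then $\|v\|\le\Lambda\|v-w\|$ for every divergence-free $w\in L^2$ with compact support in $X$.*

*Proof.* Let $\nu_\varepsilon=(\mathrm{id}+\varepsilon\nabla f)_\#\mu$, so that $W_2(\mu,\nu_\varepsilon)\le\varepsilon\|v\|$. The gradient fields $p_\varepsilon=(T_{\nu_\varepsilon}-T)/\varepsilon$ satisfy $\limsup\|p_\varepsilon\|\le\Lambda\|v\|$. Expanding $\int f\,d(\nu_\varepsilon-\mu)$ in two ways gives
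$$\|v\|^2=\langle v,p_\varepsilon\rangle+O(\varepsilon)=\langle v-w,p_\varepsilon\rangle+O(\varepsilon).$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* Lemma 3.3 extends to complex $f$ and $w$, by separating real and imaginary parts. Fix a unit vector $\omega$, a real $\chi\in C_c^\infty(\mathbb R^d)$, and a smooth field $A$ of antisymmetric matrices with compact support in $X$. Take
$$f(y)=\frac{\chi(y)e^{ik\langle\omega,y\rangle}}{ik},\qquad w=\frac1{ik}\operatorname{div}\big(Ae^{ik\langle\omega,T\rangle}\big),$$
where the divergence is taken row by row. The field $w$ is divergence-free, and it belongs to $L^2$ by Lemma 3.2. Letting $k\to\infty$ gives
$$\int\chi(T)^2\,d\rho\le\Lambda^2\int|\chi(T)\omega-AH\omega|^2\,d\rho.$$

A field $\zeta\in L^2$ is orthogonal to all the fields $AH\omega$ exactly when $\zeta\wedge H\omega=0$ a.e. The infimum over $A$ of the last integral is therefore $\int\chi(T)^2c_\omega^2\,d\rho$, where
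$$c_\omega=\frac{\langle H\omega,\omega\rangle}{|H\omega|}\ \text{ if }H\omega\ne0,\qquad c_\omega=1\ \text{ otherwise.}$$
Disintegrate $\rho=\int\rho_y\,d\mu(y)$ along $T$. Since $\chi$ is arbitrary, for $\mu$-a.e. $y$ we have
$$\int c_\omega^2\,d\rho_y\ge\Lambda^{-2} \tag{7}$$
for all $\omega$ in a fixed countable dense subset of the sphere.

The measure $\rho_y$ is carried by the convex set $F_y=\{x\in X:y\in\partial\phi(x)\}$. We use a theorem of Larman [15] (see also [6]): for a convex function, Lebesgue-almost every point $x$ lies in the relative interior of $F_{\nabla\phi(x)}$. Together with Aleksandrov's theorem, it shows that for $\mu$-a.e. $y$, the measure $\rho_y$ is carried by relative interior points of $F_y$ at which $\phi$ has a second-order expansion with Hessian $H$.

Let $x,x'$ be two such points. Write $x=tx'+(1-t)z$ with $z\in F_y$ and $0<t<1$. Subtract from $\phi$ its supporting affine function of slope $y$. Convexity then gives $\phi(x+t\zeta)\le t\phi(x'+\zeta)$ for small $\zeta$, so $tH(x)\le H(x')$. By symmetry, $\ker H$ equals a fixed subspace $N_y$ at $\rho_y$-a.e. point. There are three cases.

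- If $N_y=\mathbb R^d$, then (1) holds trivially.
- If $N_y=\{0\}$, then $F_y$ is a single point, and (7) gives (1) there.
- Otherwise, choose a unit vector $e\in N_y$, and $\omega\notin N_y$ in the dense set with $|\omega-e|<1/\Lambda$. Then $c_\omega=\langle H\omega,\omega-e\rangle/|H\omega|\le|\omega-e|$, which contradicts (7).

Thus (1) holds almost everywhere. ∎

## 4. Lipschitz-continuity at a quasiconformal map

In this section $X$ may again have vertices. The symbol $\lesssim$ hides constants depending only on $d$, $K$, $L$ and an upper bound for the ratio of the diameter of $X$ to its inradius.

**Theorem 4.1** (Sufficient condition). *If $T_\mu$ is $K$-quasiconformal and $L$-quasisymmetric, then for every $\nu\in\mathcal P_2(\mathbb R^d)$,*
$$\|T_\mu-T_\nu\|_{L^2(\rho)}\lesssim W_2(\mu,\nu).$$

We deduce this theorem from an estimate for the linearized problem. Suppose that $\partial X$ is smooth, that $\phi\in C^\infty(\overline X)$, and that $H>0$ on $\overline X$. For a vector field $F\in L^2$, let $QF=H^{-1}\nabla g$, where $g\in W^{1,2}(X)$ solves
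$$\int_X\langle H^{-1}\nabla g,\nabla\zeta\rangle=\int_X\langle F,\nabla\zeta\rangle\quad\text{for all }\zeta\in W^{1,2}(X).$$

**Theorem 4.2** (Linearized estimate). *In this smooth setting, under the hypotheses of Theorem 4.1, $\|QF\|\lesssim\|F\|$.*

### 4.1. Reduction to smooth data

Write $T_\nu=\nabla\psi$. Exhaust $X$ by an increasing sequence of smooth convex sets $X_n\Subset X$. On $X_n$, mollify $\phi$ and $\psi$ at a sufficiently small scale, and add $|x|^2/(2n)$ to the first function.

Both operations preserve (1). Mollification preserves (3) with constant $L\Lambda$: by (2), the right side of (3) is at most $L\Lambda\langle Tx-Tz,e_z(x)\rangle$, which is linear in $T$. Adding $x/n$ to the map increases the constant by at most $8$.

The images of the uniform measure on $X_n$ under the new maps converge to $\mu$ and $\nu$ in $W_2$, and the $L^2$ distances between the maps converge as well. It therefore suffices to prove Theorem 4.1 in the smooth setting, with $\psi\in C^\infty(\overline X)$. We work in this setting from now on, and dilate $X$ so that $|X|=1$.

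### 4.2. Proof of Theorem 4.2 (Linearized estimate)

Let $h=\lambda_{\max}(H)$ and $dm=h\,dx$.

**Lemma 4.3.** *The measure $m$ is doubling. There are $b\in(1,\frac d{d-1})$ and $t\in(0,1)$, with the same dependence as the constants, such that with $b'=b/(b-1)$,*
$$s\,\|h\|_{b',B}\lesssim R(B)\quad\text{if }B\text{ has radius }s<2\operatorname{diam}X, \tag{8}$$
*and, for all balls $B$ and all $p\ge1$,*
$$\|f\|_{t,B}\lesssim\|f\|_{p,B,m}\lesssim\|f\|_{pb,B}. \tag{9}$$

*Proof.* Let $B$ be as in (8). Since $T$ is injective,
$$\int_Bh^d\lesssim\int_B\det H=|T(B)|\lesssim R(B)^d.$$
For $y\in B$, at least half of the points $y'\in B$ satisfy $|y-y'|\gtrsim s$. For these, $|Ty-Ty'|\gtrsim R(B)$ by (3) and (4). With Poincaré's inequality we obtain
$$\|h\|_{d,B}\lesssim R(B)/s\lesssim\|h\|_{1,B}.$$
By (4), it follows that $m$ is doubling.

We now use two standard facts about a doubling weight satisfying this reverse Hölder inequality on all balls. By Gehring's lemma ([9]; [2, Chapter 3] for metric spaces), $\|h\|_{b',B}\lesssim\|h\|_{1,B}$ for some $b'>d$. Moreover $h$ is a Muckenhoupt weight [22, Chapter I], that is, $\|1/h\|_{\varepsilon,B}\|h\|_{1,B}\lesssim1$ for some $\varepsilon>0$. The first fact gives (8). Hölder's inequality then gives (9), with $1/t=1+1/\varepsilon$. ∎

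We fix exponents $q\in(1,2)$ and $\kappa<\infty$ such that $W^{1,2}\subset L^\kappa$ and, with $q'=q/(q-1)$,
$$qb<2,\qquad q'b<\kappa. \tag{10}$$
For $d\ge3$, take $\kappa=\frac{2d}{d-2}$ and $q=\frac{2(d-1)}d$. Each inequality in (10) is then equivalent to $b<\frac d{d-1}$. For $d=2$, take $q\in(1,2/b)$ and $\kappa$ large.

**Lemma 4.4** (Unweighted Caccioppoli inequality). *Let $\zeta$ be Lipschitz. Suppose that, near the support of $\zeta$, the field $v=H^{-1}\nabla g$ is of class $W^{1,2}$ and tangent to $\partial X$. Then*
$$\|\zeta Dv\|\lesssim\|\zeta\operatorname{div}v\|+\big\||\nabla\zeta|\,v\big\|.$$

*Proof.* Differentiating $Hv=\nabla g$ shows that $A=H\,Dv$ is symmetric. In an orthonormal eigenbasis of $H$, with eigenvalues $h_i$,
$$\operatorname{tr}\big((Dv)^2\big)=\sum_{i,j}\frac{A_{ij}^2}{h_ih_j}\ge\frac1K\sum_{i,j}\frac{A_{ij}^2}{h_i^2}=\frac{|Dv|^2}K.$$

For any smooth tangent field $v$, let $Z=v\operatorname{div}v-(Dv)v$. Then $\operatorname{div}Z=(\operatorname{div}v)^2-\operatorname{tr}((Dv)^2)$. On $\partial X$, the outer normal component of $Z$ is the second fundamental form evaluated at $v$, which is nonnegative by convexity. Hence $\int_X\operatorname{div}(\zeta^2Z)\ge0$, and
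$$\int\zeta^2\operatorname{tr}\big((Dv)^2\big)\le\int\zeta^2(\operatorname{div}v)^2+C\int|\zeta||\nabla\zeta||v||Dv|.$$
This extends by density to tangent fields of class $W^{1,2}$. Young's inequality concludes the proof. ∎

The next lemma is a form of the real-variable argument of Caffarelli–Peral [4] and Shen [21]. Its proof is in the appendix.

**Lemma 4.5.** *Let $\sigma$ be a doubling measure on $X$, let $0<p_0<p<p_1<\infty$, and let $G\ge0$. Suppose that $\|v\|_{p_0,X,\sigma}\le C_0\inf_XG$. Suppose also that for every ball $B$ one can write $v=v_1+v_2$ with*
$$\|v_1\|_{p_0,2B,\sigma}\le C_0\inf_BG,\qquad\|v_2\|_{p_1,B,\sigma}\le C_0\|v_2\|_{p_0,2B,\sigma}.$$
*Then $\|v\|_{L^p(\sigma)}\le C\|G\|_{L^p(\sigma)}$, where $C$ depends only on $C_0$, the exponents and the doubling constant.*

*Proof of Theorem 4.2.* Given a ball $B$ of radius $s$, split $QF$ into $v_1=Q(F1_{2B})$ and $v_2=Q(F1_{X\setminus2B})$.

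*Step 1: a reverse Hölder inequality.* In $2B$, the field $v_2$ is divergence-free, smooth up to $\partial X$ and tangent to it. Let $0\le\zeta\le1$ equal $1$ on $B$ and vanish outside $\frac32B$, with $|\nabla\zeta|\le2/s$. For an integer $n\ge2$, the Sobolev inequality, Lemma 4.4 and Hölder's inequality give
$$\|\zeta^nv_2\|_{\kappa,2B}\lesssim n\|\zeta^{n-1}v_2\|_{2,2B}\le n\|\zeta^nv_2\|_{\kappa,2B}^{1-1/n}\,\|v_2\|_{t_n,2B}^{1/n},$$
where $\frac12=\frac{1-1/n}\kappa+\frac1{nt_n}$. Fixing $n$ so large that $t_n\le t$, we get
$$\|v_2\|_{\kappa,B}\lesssim\|v_2\|_{t,2B}. \tag{11}$$

*Step 2: weighted bounds.* The operator $Q$ is an orthogonal projection for the scalar product $\int\langle HF,F'\rangle$. Since $hI/K\le H\le hI$, it is bounded on $L^2(m)$. Therefore $\|v_1\|_{2,2B,m}\lesssim\inf_BM_{2,m}F$. By (9) and (11),
$$\|v_2\|_{\kappa/b,B,m}\lesssim\|v_2\|_{2,2B,m}.$$

Apply Lemma 4.5 with $\sigma=m$, $G=M_{2,m}F$ and the exponents $2<q'<\kappa/b$. Here and in Step 3, its first hypothesis is the case $B=X$, for which $v_2=0$. We find that $Q$ is bounded on $L^{q'}(m)$. By self-adjointness, it is also bounded for the norm of $L^q(m)$.

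*Step 3: removing the weight.* By Step 2 and (9),
$$\|v_1\|_{t,2B}\lesssim\|v_1\|_{q,2B,m}\lesssim\|F\|_{q,2B,m}\lesssim\|F\|_{qb,2B}\le\inf_BM_{qb}F.$$
In view of (11), Lemma 4.5 applies to the Lebesgue measure with the exponents $t<2<\kappa$. It gives $\|QF\|\lesssim\|M_{qb}F\|\lesssim\|F\|$, because $qb<2$. ∎

### 4.3. Proof of Theorem 4.1 (Sufficient condition)

The measure $\nu$ is arbitrary, so the linearized equation is only relevant above some scale $r(x)$. We first bound the linearization error in terms of such a scale, using a classical chain of balls [12].

**Lemma 4.6.** *Let $r:X\to(0,\infty)$ be $\frac14$-Lipschitz, $g\in W^{2,2}(X)$ and $v=H^{-1}\nabla g$. Set $V=M_bv+M_1(r|Dv|)$. For $x,z$ outside a null set,*
$$|g(z)-g(x)-\langle v(x),Tz-Tx\rangle|\lesssim|Tz-Tx|\min\Big(1,\frac{|z-x|}{r(x)}\Big)\big(V(x)+V(z)\big).$$

*Proof.* Let $x\neq z$ be Lebesgue points of $g$ and $v$, and let $s_j=2^{1-|j|}|x-z|$. Set $B_j=B(x,s_j)$ for $j\ge0$, and $B_j=B(z,s_j)$ for $j<0$. Consecutive balls are nested and have comparable volumes.

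The function $G=g-\langle v(x),T\rangle$ has gradient $H(v-v(x))$. By Poincaré's inequality, (8), (5) and (3),
$$|G(z)-G(x)|\lesssim\sum_js_j\|\nabla G\|_{1,B_j}\lesssim\sum_jR(B_j)\|v-v(x)\|_{b,B_j}\lesssim|Tz-Tx|\sup_j\|v-v(x)\|_{b,B_j}.$$
The supremum is always $\lesssim V(x)+V(z)$.

If $|x-z|\le r(x)$, then $r\ge r(x)/2$ on every $B_j$. Since $b<\frac d{d-1}$, the Sobolev–Poincaré inequality along the same chain bounds the supremum by a constant times
$$\sum_js_j\|Dv\|_{1,B_j}\lesssim\frac{|x-z|}{r(x)}\big(V(x)+V(z)\big).\qquad∎$$

**The coupling.** Let $u=\psi-\phi$ and $W=W_2(\mu,\nu)$. The gluing lemma gives a probability measure $\gamma$ on pairs $(x,z)\in X\times X$, with both marginals $\rho$, under which $(\nabla\psi(x),Tz)$ is an optimal coupling of $\nu$ and $\mu$. Put
$$\xi=\nabla\psi(x)-Tz,\qquad\ell=|x-z|,\qquad a=|Tx-Tz|.$$
Norms of functions of $(x,z)$ are taken in $L^2(\gamma)$, so that $\|\xi\|=W$. By definition of $\xi$, and by (6) and the convexity of $\psi$,
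$$\nabla u(x)=\xi+Tz-Tx,\qquad u(z)-u(x)\ge\ell\,(c_0a-|\xi|). \tag{12}$$

**The scale.** Let $\theta\in(0,1)$ and $r_0>0$ be parameters, on which the implicit constants will not depend. Call $B=B(y,s)$ *bad* if
$$\|u-u_B\|_{2,B}>\theta\,s\,R(B).$$
Bad balls have bounded radii. Define
$$r(x)=\max\Big(r_0,\ \sup_{B(y,s)\text{ bad}}\big(s-\tfrac14|x-y|\big)\Big),\qquad B_x=B(x,r(x)),\qquad\lambda(x)=R(B_x).$$
The function $r$ is $\frac14$-Lipschitz, and $2B_x$ is never bad. By (4), $r$ and $\lambda$ are comparable on $B_x$ to their values at $x$. By (3) and (4),
$$\lambda(y)\lesssim\lambda(x)+a\quad\text{for }y\in[x,z]. \tag{13}$$
Finally set
$$A=\theta\|\lambda\|,\qquad J=a\min\big(1,\ell/r(x)\big),\qquad\varepsilon_0=\sup_xR(x,r_0).$$

The next two lemmas bound $A$ and $\|J\|$ in terms of each other. The first rests on the linearized estimate, and the second on the convexity of $\psi$.

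**Lemma 4.7.** $A\lesssim W+\|J\|+\varepsilon_0$.

*Proof.* Consider the family of bad balls $B(y,s)$ with $r(y)\le2s$. Vitali's lemma gives a disjoint subfamily of balls $B_i$, of radii $s_i$, such that every $B(y,s)$ in the family meets some $B_i$ with $s\le2s_i$. The subfamily is finite, since $s_i\ge r_0/2$. Moreover $r\le3s_i$ on $B_i$.

If $r(x)>r_0$, some bad ball $B(y,s)$ satisfies $s-|x-y|/4\ge r(x)/2$. Then $r(y)\le r(x)+|x-y|/4\le2s$, so this ball belongs to the family. Also $B_x\subset B(y,6s)\subset15B_i$ for some $i$. Using (4) and the definition of bad balls,
$$A^2\lesssim\varepsilon_0^2+\theta^2\sum_iR(B_i)^2|B_i|\le\varepsilon_0^2+N^2,\qquad N^2:=\sum_is_i^{-2}\int_{B_i}|u-u_{B_i}|^2.$$

Let $f=\sum_is_i^{-2}(u-u_{B_i})1_{B_i}$. Then $\int fu=N^2$ and $\|rf\|\le3N$. Poincaré's inequality on each $B_i$ gives $|\int f\zeta|\lesssim N\|\nabla\zeta\|$ for all $\zeta\in W^{1,2}(X)$. Hence $\int f\zeta=\int\langle F,\nabla\zeta\rangle$ for some field $F$ with $\|F\|\lesssim N$.

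Let $v=QF=H^{-1}\nabla g$. By elliptic regularity, $g\in W^{2,2}(X)$, $-\operatorname{div}v=f$, and $v$ is tangent to $\partial X$. Theorem 4.2 gives $\|v\|\lesssim N$, and Lemma 4.4 with $\zeta=r$ gives $\|rDv\|\lesssim N$. As $b<2$, the function $V$ of Lemma 4.6 satisfies $\|V\|\lesssim N$.

The marginals of $\gamma$ agree, so $\int(g(z)-g(x))\,d\gamma=0$. Therefore, by (12) and Lemma 4.6,
$$N^2=\int\langle v,\nabla u\rangle\,d\rho=\int\langle v(x),\xi\rangle\,d\gamma-\int\big(g(z)-g(x)-\langle v(x),Tz-Tx\rangle\big)\,d\gamma\lesssim N\,(W+\|J\|).\qquad∎$$

**Lemma 4.8.** *For every $\eta\in(0,1)$ there is $\theta\in(0,1)$ such that*
$$\|J\|\lesssim W+\sqrt{AW}+\sqrt\eta\,A.$$
*The implicit constant is independent of $\eta$. The number $\theta$ depends only on $\eta$ and the quantities allowed in $\lesssim$.*

*Proof.* *Step 1: removing the large scales of $u$.* Let $\tilde u(x)$ be the average of $u$ over $X$ with the weight $y\mapsto(r(x)-|x-y|)_+$. This weight is $\frac54$-Lipschitz in $x$, and its total mass is comparable to $r(x)|B_x|$. Since $2B_x$ is not bad, $|\tilde u(x)-u_{2B_x}|\lesssim\theta r(x)\lambda(x)$, and the pointwise Lipschitz constant of $\tilde u$ at each $x$ is $\lesssim\theta\lambda(x)$. With (13), this gives
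$$|\tilde u(z)-\tilde u(x)|\lesssim\theta\,\ell\,(\lambda(x)+a). \tag{14}$$

Set $U=(u-\tilde u)/r$. The same bounds give $\|U\|_{2,B_x}\lesssim\theta\lambda(x)$. Cover $X$ by balls $B_{x_i}$ such that the balls $\frac15B_{x_i}$ are disjoint. Summing over $i$,
$$\|U\|\lesssim A. \tag{15}$$

*Step 2: a pointwise bound on $U$.* Let $\tau=\theta^{1/(d+1)}$ and fix $x$. The function
$$\chi(y)=\psi(y)-\phi(x)-\langle Tx,y-x\rangle-\tilde u(x)$$
is convex, with $\chi(x)=r(x)U(x)$ and $\nabla\chi(x)=\nabla u(x)$. On $B_x$, it differs from $u-\tilde u$ by $O(|y-x|\lambda(x))$. Hence
$$\|\chi\|_{1,\tau B_x}\lesssim(\tau+\tau^{-d}\theta)\,r(x)\lambda(x)=2\tau\,r(x)\lambda(x).$$
By convexity,
$$2\chi\big(\tfrac{x+y}2\big)-\chi(y)\le\chi(x)\le\chi(y)+|\nabla u(x)||y-x|.$$
Averaging over $y\in\tau B_x$ gives
$$-C\tau\lambda(x)\le U(x)\le C\tau\lambda(x)+\tau|\nabla u(x)|. \tag{16}$$

*Step 3: $U$ almost increases along the coupling.* Let $\delta=U(z)-U(x)$. We claim that for $\theta$ small enough,
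$$\delta\ge\frac{c_0}{16}J-CE,\qquad E:=|\xi|+\eta\theta\lambda(x)+\eta|U(x)|. \tag{17}$$
We have $r(z)\delta=(u-\tilde u)(z)-(u-\tilde u)(x)+(r(x)-r(z))U(x)$. By (12) and (14), for small $\theta$,
$$\delta\ge\frac\ell{r(z)}\Big(\frac{c_0}2a-|\xi|-C_1\theta\lambda(x)-|U(x)|\Big). \tag{18}$$
Note that $\ell a/r(z)\ge J/2$, because $r(z)\le r(x)+\ell/4$.

If $\ell\le\eta r(x)$, then $\ell/r(z)\le2\eta$, and (17) follows from (18).

If $\ell>\eta r(x)$, then $\lambda(x)+\lambda(z)\le C_\eta a$ by (3), (4) and (13). Use (16) at $x$ and at $z$, together with $|\nabla u(x)|\le|\xi|+a$. For $\theta$ small in terms of $\eta$, we get
$$C_1\theta\lambda(x)+|U(x)|+U(z)_-\le\frac{c_0}4a+|\xi|.$$
If $c_0a\ge16|\xi|$, then (18) gives $\delta\ge c_0J/16$. Otherwise $\delta\ge-|U(x)|-U(z)_-\ge-5|\xi|$, while $c_0J/16\le|\xi|$. This proves (17).

*Step 4: conservation of mass.* The increasing function $\Psi(s)=s|s|$ satisfies
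$$\tfrac12|s-s'|^2\le|\Psi(s)-\Psi(s')|\le|s-s'|\,(|s|+|s'|).$$
The difference $\Psi(U(z))-\Psi(U(x))$ has zero integral for $\gamma$, so its positive and negative parts have the same integral. Consequently
$$\tfrac12\|\delta_+\|^2\le\int\delta_-\big(|U(x)|+|U(z)|\big)\,d\gamma\le2\|\delta_-\|\,\|U\|.$$
By (17), $\delta_-\lesssim E$ and $J\lesssim\delta_++E$. By (15), $\|E\|\lesssim W+\eta A$ and $\|J\|\lesssim\sqrt{A\|E\|}+\|E\|$. The lemma follows. ∎

*End of the proof of Theorem 4.1.* Lemmas 4.7 and 4.8 give
$$A\lesssim W+\varepsilon_0+\sqrt{AW}+\sqrt\eta\,A,$$
and $A$ is finite. Fix $\eta$ small enough to absorb the last term, which also fixes $\theta$. Then $A+\|J\|\lesssim W+\varepsilon_0$.

We have $a\le\lambda(x)$ if $\ell<r(x)$, and $a=J$ otherwise. By (12),
$$\|T_\nu-T_\mu\|=\|\nabla u\|\le W+\|J\|+A/\theta\lesssim W+\varepsilon_0.$$
Finally $\varepsilon_0\to0$ as $r_0\to0$. ∎

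## 5. Examples and applications

### 5.1. Singular and vanishing densities

Let $X$ be the unit ball, and let $\mu$ have a density proportional to $|y|^\beta$ on $X$, with $\beta>-d$. Then $T_\mu(x)=|x|^{\alpha-1}x$ with $\alpha=d/(d+\beta)$. This map is $\max(\alpha,1/\alpha)$-quasiconformal, so $\operatorname{Lip}(\mu)<\infty$ for every $\beta$.

The estimates recalled in Section 1.3 give only the exponent $1/2$ for $\beta<0$, and $1/3$ for $\beta>0$. The case $\beta=1-d$ is the spherical uniform law used for multivariate ranks [7].

Since (1) defines a convex cone, we may also take $T_\mu(x)=\sum_j2^{-j}|x-x_j|^{-1/2}(x-x_j)$ with $(x_j)$ dense in $X$. This map is Lipschitz on no open set, and yet $\operatorname{Lip}(\mu)<\infty$.

**Remark 5.1** (Other exponents). For $p>d$, Theorem 4.1 fails with $L^p$ and $W_p$ in place of $L^2$ and $W_2$. Indeed, the proof of Lemma 3.2 would give $T_\mu\in W^{1,p}_{\rm loc}$, which is false for $|x|^{\alpha-1}x$ when $\alpha\le1-d/p$. In the plane, $2$ is thus the largest possible exponent.

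### 5.2. Measures with unbounded distortion

A nonconstant quasiconformal map is a homeomorphism whose Jacobian is positive almost everywhere [23]. By Theorem 3.1, a measure with $\operatorname{lip}(\mu)<\infty$ is therefore either a Dirac mass, or absolutely continuous with connected support.

Smoothness of the map is not enough. On the disc, the potential $x_1^4+x_2^2$ gives $\operatorname{lip}(\mu)=\infty$.

### 5.3. Discretization, barycenters and clustering

Assume that $X$ has no vertex, and let $C=C(X,K)$. If $T_\mu$ is $K$-quasiconformal, then $\|T_{\mu_N}-T_\mu\|\le CW_2(\mu_N,\mu)$ for every point cloud $\mu_N$. Any quantization or sampling rate for $\mu$ thus passes to the Monge map without loss.

**Corollary 5.1.** *Let $\mu_1,\dots,\mu_n$ have $K$-quasiconformal Monge maps, and let $w_i\ge0$ sum to $1$. The linearized barycenter $\bar\mu=(\sum_iw_iT_{\mu_i})_\#\rho$ has a $K$-quasiconformal Monge map, and*
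$$\sum_iw_iW_2^2(\bar\mu,\mu_i)\le C^2\inf_\nu\sum_iw_iW_2^2(\nu,\mu_i).$$

*Proof.* We have $T_{\bar\mu}=\sum_iw_iT_{\mu_i}$, whose derivative satisfies (1). A mean minimizes the sum of squared distances in a Hilbert space, so for any $\nu$,
$$\sum_iw_iW_2^2(\bar\mu,\mu_i)\le\sum_iw_i\|T_{\bar\mu}-T_{\mu_i}\|^2\le\sum_iw_i\|T_\nu-T_{\mu_i}\|^2\le C^2\sum_iw_iW_2^2(\nu,\mu_i).\qquad∎$$

For such data, the $k$-means objectives for $W_2$ and $W_{2,\rho}$ likewise agree within the factor $C^2$, whatever the centres.

## 6. Conclusion

For a uniform reference on a convex set without vertices, the Monge embedding is Lipschitz at a measure exactly when its transport map is quasiconformal. Two questions remain open. One is whether the quasisymmetry hypothesis can be dropped at vertices. The other is the growth of the optimal constant $C(X,K)$, which is at least of order $\sqrt K$ and which our proof does not make explicit.

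## Appendix A. Remaining proofs

### Proof of Proposition 2.1

Constants here depend only on $X$ and $K$. Adding the inequalities (2) for the pairs $(y_1,y)$ and $(y_2,y)$, and using the triangle inequality, gives
$$\big(2-\Lambda|e_y(y_1)+e_y(y_2)|\big)\,|Ty-Ty_1|\le(\Lambda+1)\,|Ty_1-Ty_2|. \tag{19}$$
Fix $x\ne z$, and let $\ell=|x-z|$. Call a set *controlled* if $|Ty-Tx|\lesssim|Tz-Tx|$ on it. We must show that $B(x,4\ell)$ is controlled.

*A first ball.* Seen from a point near the midpoint of $[x,z]$, the points $x$ and $z$ lie in almost opposite directions. By (19), $B(\frac{x+z}2,c\ell)$ is controlled for some $c>0$. This set contains a full Euclidean ball of radius $c_1\ell$.

*Propagation in the interior.* Let $B\subset X$ be a full Euclidean ball, and let $\varepsilon=\varepsilon(K)$ be small. Since $d\ge2$, for each $y\in(1+\varepsilon)B$ there are $y_1,y_2\in B$ with $\Lambda|e_y(y_1)+e_y(y_2)|\le1$. By (19), control passes from $B$ to $(1+\varepsilon)B$. By iteration, it passes to $2B$ if $2B$ is still a full Euclidean ball.

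The distance to $\partial X$ is concave on $X$. For any fixed $c_2>0$, a chain of boundedly many balls along a segment therefore shows that
$$\{y\in B(x,5\ell):\operatorname{dist}(y,\partial X)\ge c_2\ell\}$$
is controlled.

*Reaching the boundary.* Since $\Lambda\vartheta(X)<1$ and $\overline X$ is compact, there are $\varepsilon'>0$ and finitely many pairs $(y_1,y_2)$ of points of $X$ with the following property: every $y\in\overline X$ satisfies $\Lambda|e_y(y_1)+e_y(y_2)|\le2-\varepsilon'$ for one of these pairs.

Let $y\in B(x,4\ell)$. Apply to its pair the homothety of centre $y$ and ratio $\ell/\operatorname{diam}X$. The directions are unchanged. The new points lie in $B(x,5\ell)$, at distance at least $c_2\ell$ from $\partial X$ for some $c_2=c_2(X,K)$. They are controlled, hence so is $y$ by (19). ∎

### Proof of Lemma 4.5

All averages are taken for $\sigma$, and $M=M_{p_0,\sigma}$. For $s>s_0:=C\|v\|_{p_0,X}$, the weak-type inequality shows that the open set $O_s=\{Mv>s\}$ is not all of $X$.

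Apply Vitali's lemma to the balls $B(x,\operatorname{dist}(x,X\setminus O_s))$, $x\in O_s$. We obtain balls $B_i$ that cover $O_s$ and meet its complement, such that the balls $\frac15B_i$ are disjoint and contained in $O_s$. Any ball containing some $B_i$ has $p_0$-average of $v$ at most $s$. By doubling, for $N$ large,
$$B_i\cap O_{Ns}\subset\{M(v1_{3B_i})>Ns\}.$$

Let $\varepsilon\in(0,1)$, and suppose that $G\le\varepsilon s$ at some point of $B_i$. The decomposition attached to $3B_i$ then satisfies $\|v_1\|_{p_0,6B_i}\le C\varepsilon s$ and $\|v_2\|_{p_1,3B_i}\le Cs$. The weak-type inequalities with exponents $p_0$ and $p_1$ give
$$\sigma(B_i\cap O_{Ns})\le C\big(\varepsilon^{p_0}+N^{-p_1}\big)\sigma(B_i).$$
Summing over these $i$,
$$\sigma(O_{Ns})\le C\big(\varepsilon^{p_0}+N^{-p_1}\big)\sigma(O_s)+\sigma\{G>\varepsilon s\}.$$

Choose $N$, then $\varepsilon$, so that the coefficient of $\sigma(O_s)$ is at most $N^{-p}/2$. Multiply by $s^{p-1}$, integrate over $(s_0,s_1)$, absorb the first term, and let $s_1\to\infty$. This yields
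$$\int(Mv)^p\,d\sigma\le C\int G^p\,d\sigma+Cs_0^p\,\sigma(X).$$
We conclude since $|v|\le Mv$ a.e. and $s_0\le C\inf_XG$. ∎
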